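# Size exponent of universal reservoir systems for scalar nonexpansive Barron dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a fixed recurrent neural network (RNN) reservoir must be if its linear readout alone is to approximate every nonexpansive dynamical system in a Barron class. Let $\tau$ be the memory length of the class and let $\varepsilon$ be a sufficiently small error. The construction of Yasumoto and Tanaka has size $\exp(O((\tau/\varepsilon)^2\ln(\tau/\varepsilon)))$. For targets with a scalar state, an $E$-dimensional input and a Barron constant above a fixed threshold, we determine the logarithm of the minimal size up to powers of $\ln(\tau/\varepsilon)$. At fixed $\varepsilon$, the minimal size is $\exp(\tau^{2E/(3E+2)+o(1)})$. The lower bound holds for reservoirs of every kind. For states of any dimension, measured in a $p$-norm with $2\le p<\infty$, we show that the minimal size at fixed $\varepsilon$ is still subexponential in $\tau$.

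## 1. Introduction

A reservoir system consists of a fixed dynamical system and a trainable linear readout. Yasumoto and Tanaka (2024) proved that, for every error $\varepsilon$, one RNN reservoir approximates a whole class of dynamical systems with Barron-class state maps. They call this property uniform strong universality.

Their error bound contains the factor $\tau=\sum_{i=0}^{T-1}L^i$, where $T$ is the input length and $L$ is the Lipschitz constant of the targets in the state. For nonexpansive targets, that is, for $L\le1$, this factor is the length of the memory. We ask how fast the reservoir has to grow with it.

Two kinds of construction are available.

- **Covering the targets.** Yasumoto and Tanaka (2024) run one RNN for each element of a covering, and the readout selects one of them. The logarithm of the size is $O((\tau/\varepsilon)^2\ln(\tau/\varepsilon))$. The sharp entropy of the Barron class in $d\ge2$ variables (Petersen and Voigtlaender, 2021; Ma et al., 2022) lowers the exponent of the covering from $2$ to $2d/(d+2)\ge1$.
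- **Covering the inputs.** One can tabulate the target on a grid of input windows, as Pan et al. (2024) do for Lipschitz fading-memory systems. The logarithm of the size is then $\tau$ times logarithmic factors.

Both bounds are at least exponential in $\tau$, and we know of no better bound for this class. The strongly universal reservoirs of Cuchiero et al. (2022) need analytic targets. The $N^{-1/2}$ rate of Gonon et al. (2023) for state-space targets feeds the trained output back into the reservoir.

We show that exponential growth can be avoided. Our reservoir knows the target only through a coarse covering, and the readout supplies a small number of corrections along the trajectory.

Section 2 fixes the setting. Sections 3 and 4 give the upper and lower bounds. Section 5 discusses consequences and the origins of the methods, and Section 6 concludes. Full proofs are in the Appendices.

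Our contributions are as follows. All of them assume that $\varepsilon$ is below a constant, and the lower bounds assume that the Barron constant is above a constant.

- For scalar states and $L\le1$, we find the logarithm of the minimal size up to powers of $\ln(\tau/\varepsilon)$ (Theorems 3 and 10). For scalar inputs and fixed $\varepsilon$, the exponent $2$ of $\tau$ improves to $2/5$, and no further.
- For $D$-dimensional states, $E$-dimensional inputs, $L\le1$ and $2\le p<\infty$, we obtain the exponent $(D+E)/(D+E+1)<1$ (Theorem 4).
- We show that readouts which select a component cannot attain the scalar optimum at fixed $\varepsilon$, and that size exponential in $T$ is necessary when $L>1$ (Propositions 14 and 15).

## 2. Preliminaries

### 2.1 Notations

Fix $D,E\in\mathbb N_+$, $p\in[1,\infty]$, $M,I>0$ and $0<P<S$, and put $d:=D+E$. Let $\bar{\mathcal B}_S\subset\mathbb R^D$ and $\bar{\mathcal B}_I\subset\mathbb R^E$ be the closed $p$-norm balls of radii $S$ and $I$, and let $\bar{\mathcal B}_{S,I}$ be their product.

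The letters $c$ and $C$ denote positive constants that depend only on these fixed parameters and may change from line to line. They never depend on $L$, $T$ or $\varepsilon$. Throughout, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/e$ is a sufficiently small constant of the same kind.

### 2.2 Target dynamical systems

For a bounded set $\mathcal B\ni0$, the Barron class $\mathcal Z_{M,\mathcal B}$ (Barron, 1993; Caragea et al., 2023) consists of the real functions on $\mathcal B$ of the form

$$g(z)=g(0)+\int(e^{i\omega^\top z}-1)\tilde g(\omega)\,d\omega,\qquad |g(0)|\le M,\qquad\int\sup_{z\in\mathcal B}|\omega^\top z|\,|\tilde g(\omega)|\,d\omega\le M.$$

We take the largest class allowed by the assumptions of Yasumoto and Tanaka (2024).

**Definition 1 (targets).** $\mathcal G_L$ is the set of maps $g:\bar{\mathcal B}_{S,I}\to\mathbb R^D$ such that

1. every component of $g$ belongs to $\mathcal Z_{M,\bar{\mathcal B}_{S,I}}$;
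2. $g(\cdot,u)$ is $L$-Lipschitz in the $p$-norm for every $u$;
3. $\|g(x,u)\|_p\le P$ everywhere.

A target evolves by $x_t=g(x_{t-1},u_t)$. For $T<\infty$, it starts from $x_0=0$ and reads $T$ inputs. The value $T=\infty$ stands for left-infinite inputs. In that case we require $L<1$, so that the state sequence is unique. We write $X_g(u_1,\dots,u_\ell)$ for the state reached from $0$ after $\ell$ inputs.

### 2.3 Reservoir systems and their size

A reservoir system is $s_t=F(s_{t-1},u_t)\in\mathbb R^{N_{\rm res}}$ with output $Ws_t$. For $T<\infty$, it has a fixed initial state. For $T=\infty$, it must have the echo state property (ESP), meaning that each input sequence determines a unique state sequence.

An RNN reservoir with $N$ hidden nodes has

$$F(s,u)=W_2\,\rho(W_1s+W_0u+\beta_1)+\beta_2,$$

where the ReLU $\rho(x)=\max\{0,x\}$ acts on $N$ coordinates. Its size is $\max\{N,N_{\rm res}\}$.

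**Definition 2 (minimal size).** A reservoir is *$\varepsilon$-universal* if for every $g\in\mathcal G_L$ there is a matrix $W_g$ such that $\|x_t-W_gs_t\|_p\le\varepsilon$ after every input of every input sequence. We write $N^*=N^*(\varepsilon,L,T)$ for the smallest size of an $\varepsilon$-universal RNN reservoir.

### 2.4 Memory length

Except in Proposition 15, we assume $0<L\le1$. Put

$$\tau:=\sum_{i=0}^{T-1}L^i,\qquad\Lambda:=\ln(\tau/\varepsilon)\ge1,\qquad\Phi:=\min\{\tau,m_*\},$$

where

$$m_*:=\min\Big\{\tau^{\frac{2E}{3E+2}}\,\varepsilon^{-\frac{2E+2}{3E+2}},\ (\tau/\varepsilon)^{\frac{2E+2}{3E+5}}\Big\}.$$

For $m\ge1$, let $R(m):=\max\{m^{1/(E+1)},(\varepsilon m)^{1/E}\}\in[1,m]$. Direct computation gives

$$m=R(m)^E\min\{R(m),1/\varepsilon\},\qquad m_*^{3/2}R(m_*)=\tau/\varepsilon.\tag{1}$$

Since $\tau(1-L)\le1$, Bernoulli's inequality gives

$$L^k\ge1/2\quad\text{for integers }0\le k\le\tau/2.\tag{2}$$

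Conversely, if $k=\lceil2\tau\rceil\le T$, then $\tau\ge kL^k$, and so $L^k\le1/2$. Hence the window length $H:=\min\{T,\lceil2\tau\rceil\lceil\log_2(4S/\varepsilon)\rceil\}$ satisfies

$$\tau\le H\le C\tau\Lambda,\qquad SL^H\le\varepsilon/4\ \text{ if }H<T.\tag{3}$$

## 3. Upper bounds

### 3.1 Overview

We construct RNN reservoirs whose size at fixed $\varepsilon$ is subexponential in $\tau$. Like those of Yasumoto and Tanaka (2024), they are built by parallel concatenation and cascading. However, the readout now combines many components, none of which needs to approximate the target.

### 3.2 Results

**Theorem 3 (scalar states).** If $D=1$ and $L\le1$, then $\ln N^*\le C\,\Phi\,\Lambda^6$.

**Theorem 4 (states of any dimension).** If $2\le p<\infty$ and $L\le1$, then $\ln N^*\le C(\tau/\varepsilon)^{d/(d+1)}\Lambda^4$.

### 3.3 Outline of proof

#### 3.3.1 From automata to RNN reservoirs

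By the Barron condition, every target is $C$-Lipschitz in $u$. Take a $\delta$-net $\mathcal U\subset\bar{\mathcal B}_I$ with $\delta=c\varepsilon/H$ and $|\mathcal U|\le e^{C\Lambda}$. We choose $c$ so that moving each of at most $H$ inputs by $2\delta$ changes $X_g$ by at most $\varepsilon/4$.

An *automaton* $\mathsf A$ of length $\ell\le H$ and width $w$ reads a word $\mathbf v=(v_1,\dots,v_\ell)\in\mathcal U^\ell$. It has at most $w$ states at each time, a fixed initial state, and a deterministic transition rule that may depend on time. Its output $\mathsf A(\mathbf v)\in\bar{\mathcal B}_S$ is a function of its final state.

A *probe* of $\mathsf A$ is the indicator that $\mathsf A$ is in state $a$ at time $t-1$ and $v_t=v$, for a given triple $(t,a,v)$. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 5 (realization).** Let $K\ge\Lambda$ and $Q\in\mathbb N_+$. Let $\mathcal A$ be a set of at most $e^K$ automata of width $w$, where $(1+Hw|\mathcal U|)^Q\le e^K$. Suppose that for every $g\in\mathcal G_L$ there are polynomials $\Pi_{g,\mathsf A}$ in the probes of $\mathsf A$, of degree at most $Q$ and weight at most $e^K$, such that

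$$\Big\|X_g(\mathbf v)-\sum_{\mathsf A\in\mathcal A\text{ of length }\ell}\Pi_{g,\mathsf A}(\mathbf v)\,\mathsf A(\mathbf v)\Big\|_p\le\frac\varepsilon4\qquad(1\le\ell\le H,\ \mathbf v\in\mathcal U^\ell).\tag{4}$$

Then $\ln N^*\le CK$.

For example, take automata of width one that output $S$ times a coordinate vector, and let $\Pi_{g,\mathsf A}$ be a lookup table of degree $\ell$. This gives the input-covering bound, valid for all $D$ and $p$:

$$\ln N^*\le CH\Lambda\le C\tau\Lambda^2.\tag{5}$$

#### 3.3.2 Coarse covering

The next lemma adapts the known entropy estimate for the Barron class to a restricted set of states.

**Lemma 6 (covering).** Let $1\le R\le m$. Let $\mathcal X\subset\bar{\mathcal B}_S$ be a set to which the functions $e^{i\pi k^\top x/(2S)}$, with $k\in\mathbb Z^D$ and $\|k\|_\infty\le R$, have at most $\nu$ distinct restrictions. Then there is $\bar{\mathcal G}\subset\mathcal G_L$ with

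$$\ln|\bar{\mathcal G}|\le C(m+\nu R^E)\ln(2m)$$

such that every $g\in\mathcal G_L$ is within $C\sqrt{\ln(2m)}/(R\sqrt m)$ of some $\bar g\in\bar{\mathcal G}$, uniformly on $\mathcal X\times\bar{\mathcal B}_I$.

For scalar states, $O(1/\varepsilon)$ points suffice for $\mathcal X$, because interpolation errors do not accumulate over time.

**Lemma 7 (interpolation).** Let $D=1$, $g\in\mathcal G_L$, $J\in\mathbb N_+$ and $h=S/J$. Let $f(\cdot,u)$ be the piecewise linear interpolant of $g(\cdot,u)$ on $h\mathbb Z\cap[-S,S]$. Then $|X_f-X_g|\le h$ for words of every length.

#### 3.3.3 Tracking a scalar trajectory

The usual error estimate adds up the absolute values of the one-step errors. For scalar states, it is enough to control one signed sum, even if the maps are not monotone.

**Lemma 8 (tracking).** Let $f_t:\mathbb R\to\mathbb R$ be $1$-Lipschitz, let $x_t=f_t(x_{t-1})$, and let $\kappa>0$. Let $(z_t)$ be any sequence with $z_0=x_0$, and put $r_t:=f_t(z_{t-1})-z_t$. Let $\pi_t:\{\pm1\}\to\{\pm1\}$ be maps such that $\pi_t(s)$ is the sign of

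$$f_t(z_{t-1}+10\kappa s)-f_t(z_{t-1})$$

whenever this difference exceeds $2\kappa$ in absolute value. Put $\sigma_0:=1$ and $\sigma_t:=\pi_t(\sigma_{t-1})$. If $|\sum_{i\le t}\sigma_ir_i|\le\kappa$ for all $t\le\ell$, then $|x_t-z_t|\le16\kappa$ for all $t\le\ell$.

We estimate the signed sum by a random procedure whose probabilities are polynomials of low degree.

**Lemma 9 (polynomial estimator).** For $n,k\in\mathbb N_+$, there are polynomials $q_{n,j}$, $-n\le j\le n$, of degree at most $kn$ with the following property. For every $\mu\in[-1,1]$, the numbers $q_{n,j}(\mu)$ form a probability distribution on $j$, under which $|j/n-\mu|>11/n$ has probability at most $4^{1-k}$.

#### 3.3.4 Balancing the two costs

We ignore logarithms in this paragraph. A covering with $e^m$ elements determines the interpolant of a scalar target to accuracy $\eta=1/(R(m)\sqrt m)$. The signed sum can then be tracked to accuracy $\varepsilon$ with total degree $\tau\eta/\varepsilon$. By (1), this degree equals $m$ when $m=m_*$.

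In higher dimensions, we correct the trajectory at random times instead, which costs degree $(\tau\eta/\varepsilon)^2$. Appendices A.6 and A.7 give the two constructions.

## 4. Lower bound

### 4.1 Overview

We show that Theorem 3 is sharp up to powers of $\Lambda$. The argument uses only the linearity of the readout.

### 4.2 Result

**Theorem 10 (lower bound).** There is $M_0=M_0(D,E,p,S,I,P)$ such that the following holds for $M\ge M_0$ and $L\le1$. Every $\varepsilon$-universal reservoir, whether or not it is an RNN, satisfies

$$\ln N_{\rm res}\ge c\,\Phi/\Lambda-C.$$

In particular, if $D=1$, then $c\,\Phi/\Lambda-C\le\ln N^*\le C\,\Phi\,\Lambda^6$.

Some condition on $M$ is necessary. If $D=1$, then $|\partial_xg|\le M/S$, so for $M<S$ all targets contract at a fixed rate, whatever $L$ is.

### 4.3 Outline of proof

Consider the matrix of final outputs, with rows indexed by targets and columns by input sequences. Its rank is at most $N_{\rm res}$. We bound the rank from below with the following variant of a result of Razborov (2003).

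**Lemma 11 (rank).** Let $m$ be a sufficiently large multiple of $4$. Let $a,b\in\{0,1\}^m$ be independent and uniform, and put $s:=a^\top b-m/4$. Let $\phi:\mathbb Z\to[-1,1]$ satisfy $\phi(1)-\phi(0)\ge1/4$. Suppose that a matrix $Y$ satisfies $|Y(a,b)|\le2$ everywhere, and $|Y(a,b)-\phi(s)|\le1/40$ with probability at least $1-2/m$. Then $\operatorname{rank}Y\ge e^{cm}$.

We store $a$ in the state map as a perturbation of amplitude about $\varepsilon m/\tau$. The input reads the entries marked by $b$ about $\tau/m$ times. The state accumulates them, so that a unit change of $s$ becomes visible at scale $\varepsilon$.

**Lemma 12 (hard targets).** Suppose that $M\ge M_0$ and that $\Phi/\Lambda$ exceeds a sufficiently large constant. Then there are a multiple $m\ge c\Phi/\Lambda$ of $4$, a function $\phi$ as in Lemma 11, targets $g_a\in\mathcal G_L$ and input sequences $\mathbf u_b$ with the following property. The first coordinate of the final state of $g_a$ on $\mathbf u_b$ always lies in $[-40\varepsilon,40\varepsilon]$, and it equals $40\varepsilon\,\phi(s)$ with probability at least $1-2/m$.

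Given an $\varepsilon$-universal reservoir, let $40\varepsilon\,Y(a,b)$ be the first coordinate of its final output on $\mathbf u_b$ with readout $W_{g_a}$. Lemmas 11 and 12 give $N_{\rm res}\ge\operatorname{rank}Y\ge e^{c\Phi/\Lambda}$. If $\Phi/\Lambda$ is too small for the lemmas to apply, the claim holds by enlarging $C$. This proves Theorem 10. ∎

## 5. Discussion

### 5.1 Scale of optimal reservoirs

Substitution in Theorem 10 gives the following exponents.

**Corollary 13.** Let $D=1$, $M\ge M_0$ and $L\le1$. Let $\varepsilon=\varepsilon_1\tau^{-\gamma}$ with fixed $\varepsilon_1\in(0,\varepsilon_0]$ and $\gamma\ge0$. As $\tau\to\infty$, we have $N^*=\exp(\tau^{\alpha+o(1)})$, where

$$\alpha=\begin{cases}\dfrac{2E+(2E+2)\gamma}{3E+2},&0\le\gamma\le\dfrac2{3E+3},\\[2ex]\dfrac{(2E+2)(1+\gamma)}{3E+5},&\dfrac2{3E+3}\le\gamma\le\dfrac{E+3}{2E+2},\\[2ex]1,&\gamma\ge\dfrac{E+3}{2E+2}.\end{cases}$$

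At fixed error, the exponent is $2/5$ for $E=1$ and $1/2$ for $E=2$, and it is always below $2/3$. Covering the inputs attains the optimal exponent only in the third regime.

Yasumoto and Tanaka (2024) also treat left-infinite inputs when any two trajectories come within $\Delta_t$ after $t$ common inputs, for a null sequence $\Delta_t$. Theorems 3 and 4 cover such subclasses of $\mathcal G_1$, with $\tau$ replaced by any $H$ such that $\Delta_H\le\varepsilon/4$. Indeed, the reservoir built in Appendix A.1 for $(L,T)=(1,H)$ approximates $X_g$ on the latest $H$ inputs to within $3\varepsilon/4$.

### 5.2 Readouts that select a component

**Proposition 14.** Let $M\ge M_0$, $L\le1$ and $\tau\ge2$. For every $\varepsilon$-universal reservoir, the map $g\mapsto W_g$ takes at least $\exp(c(\tau/\varepsilon)^{2E/(E+2)})$ values.

A parallel concatenation whose readout selects one component needs at least this many components. No refinement of the covering therefore brings it to the exponent $2E/(3E+2)$.

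### 5.3 Significance of nonexpansiveness

**Proposition 15.** Let $M\ge M_0$ and $L>1$. For all sufficiently large finite $T$, every $\varepsilon$-universal reservoir has $N_{\rm res}\ge e^{cT}$.

### 5.4 Comparison with existing work

Several of our tools come from other fields.

- The least dimension of a linear feature space with a given error is an approximate rank. Randomized and quantum communication protocols bound approximate rank from above (Krause, 1996; Buhrman and de Wolf, 2001). In these terms, the two coverings of Section 1 are one-way protocols, and our constructions are interactive ones.
- Kacewicz (2004) corrects a coarse solution of a differential equation by randomized or quantum estimates of residuals. He considers a fixed time interval and a vanishing error.
- Lemma 9 uses the classical Jackson kernel in the role of amplitude estimation (Brassard et al., 2002). The estimation of running sums through dyadic blocks follows Dwork et al. (2010).
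- The proof of Lemma 6 keeps the low frequencies and samples the high ones, as in DeVore and Temlyakov (1995) and Ma et al. (2022).
- Lemma 11 is proved by the generalized discrepancy method (see Razborov, 2003; Sherstov, 2011). For static functions, a lower bound for fixed linear feature spaces already appears in Barron (1993).

The steps specific to the present problem are Lemmas 7, 8 and 12, and the conversion of the protocols into RNN reservoirs that answer without delay.

## 6. Conclusion

For scalar nonexpansive targets with a sufficiently large Barron constant, we have determined the exponent with which the size of a universal reservoir grows in the memory length. At small fixed error, the size is $\exp(\tau^{2E/(3E+2)+o(1)})$.

The results have three limitations. First, for $D\ge2$ and $2\le p<\infty$, a gap remains between the exponents $2E/(3E+2)$ and $d/(d+1)$. For $D\ge2$ and other $p$, we prove no subexponential bound. Second, the powers of $\Lambda$ dominate when $\tau$ is fixed and $\varepsilon\to0$, so our bounds are not sharp in that limit. Third, the readout weights in our constructions may be as large as a power of the size bound.

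## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 5

*Removing the polynomials.* The product of $\mathsf A$ with a monomial in its probes is an automaton of width $w+1$: add an absorbing state with output $0$, entered when a probe fails. So the sum in (4) is a linear combination of automata from a fixed set of size at most $e^{2K}$. Only the coefficients depend on $g$, and their absolute values sum to at most $e^{2K}$.

*An ideal reservoir.* Define a partition of unity on $\bar{\mathcal B}_I$ by

$$\lambda_v(u):=\frac{\rho(2\delta-\|u-v\|_p)}{\sum_{v'\in\mathcal U}\rho(2\delta-\|u-v'\|_p)},\qquad v\in\mathcal U.$$

The denominator is at least $\delta$, so each $\lambda_v$ is $e^{C\Lambda}$-Lipschitz.

For each automaton of length $\ell$, introduce layers $k=0,\dots,\ell$, with one coordinate $s^{k,a}$ for each state $a$ at time $k$. Layer $0$ has a single coordinate, initially $1$. At later times it is $1$ if $\ell=H$, and $0$ if $\ell<H$. The other layers start at zero and evolve by

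$$s_t^{k,a'}=\sum_{(a,v)}s_{t-1}^{k-1,a}\,\lambda_v(u_t),\tag{6}$$

where the sum is over the pairs that the $k$th transition sends to $a'$.

Suppose that $t\le\infty$ inputs have been read. The last layer vanishes unless $\ell=\min\{t,H\}$. In that case, it is the law of the final state when the latest $\ell$ inputs are rounded independently to $\mathcal U$ with probabilities $\lambda_v$.

One linear readout therefore gives, at all times, the expectation of the sum in (4) over this rounding. It is within $3\varepsilon/4$ of the target state, by (3), the choice of $\delta$, and (4).

*An RNN reservoir.* We use the following result (Caragea et al., 2023, Proposition 2.2, as corrected by Yasumoto and Tanaka, 2024). If $\mathcal B\subset\mathbb R^n$ is bounded, contains $0$ and has nonempty interior, then each function in $\mathcal Z_{M',\mathcal B}$ is uniformly within $O(M'\sqrt{n/N})$ of a one-hidden-layer ReLU network with $4N$ nodes.

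The function $(s,u)\mapsto s\lambda_v(u)$ on $[-1,2]\times\bar{\mathcal B}_I$ has an $e^{C\Lambda}$-Lipschitz extension with support in a fixed ball. Mollifying it with error $\beta/2<1$ gives a function with Barron constant at most $(e^\Lambda/\beta)^C$. So $(e^\Lambda/\beta)^C$ nodes approximate each product in (6) to within $\beta$. Substituting these networks gives an RNN reservoir.

The map (6) between consecutive layers is nonexpansive in the $1$-norm. By induction on $k$, the $1$-norm error in every layer is at most $H(w+1)|\mathcal U|\beta$, provided that this number is at most $1$. Taking $\beta=e^{-CK}$ makes the additional output error at most $\varepsilon/4$, and the size is at most $e^{CK}$.

Each layer depends only on the preceding layer and the input. For left-infinite inputs, the state is thus a continuous function of the latest $H$ inputs, and the ESP holds. ∎

### A.2 Proof of Lemma 6

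We treat each component of $g$ separately. Use the variables $z=(\pi x/(2S),\pi u/(2I))\in[-\pi/2,\pi/2]^d$. Let $\chi$ be a smooth cutoff that equals $1$ on this cube and is supported in $(-\pi,\pi)^d$.

The Fourier coefficients of $\chi(z)(e^{i\omega^\top z}-1)$ are $\hat\chi(k-\omega)-\hat\chi(k)$, and

$$\sum_{k\in\mathbb Z^d}(1+\|k\|_\infty)\,|\hat\chi(k-\omega)-\hat\chi(k)|\le C\|\omega\|_\infty.$$

This follows from the mean value theorem if $\|\omega\|_\infty\le1$, and from the rapid decay of $\hat\chi$ otherwise. Integrating against $\tilde g$ shows that the component equals $\sum_kc_ke^{ik^\top z}$ on its domain, with $\sum_k(1+\|k\|_\infty)|c_k|\le C$. Split the real part of this series into three parts.

- The terms with $\|k\|_\infty>m^2$ sum to at most $C/m^2$, and we drop them.
- The terms with $R<\|k\|_\infty\le m^2$ sum to $A\,\mathbb E\cos(k^\top z+\vartheta)$, for a random pair $(k,\vartheta)$ and some $A\le C/R$. Replace the expectation by an average of $\lceil m\rceil$ samples. Hoeffding's inequality on a grid of mesh $m^{-3}$, together with the Lipschitz bound $Cm^2$, gives a sample with uniform error at most $CA\sqrt{\ln(2m)/m}$.
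- On $\mathcal X\times\bar{\mathcal B}_I$, the remaining terms are described by at most $C\nu R^E$ real coefficients bounded by $C$.

Round $A$, the phases and these coefficients to multiples of $(2m)^{-C}$. The logarithm of the number of resulting functions is at most $C(m+\nu R^E)\ln(2m)$. Replacing each center that is used by a target it covers at most doubles the radius. ∎

### A.3 Proof of Lemma 7

Suppose that $x,y\in[-S,S]$ and $|y-x|\le h$. Write $y=\lambda\xi+(1-\lambda)\xi'$, where $\xi$ and $\xi'$ are adjacent grid points and $\lambda\in[0,1]$. Then

$$|f(y,u)-g(x,u)|\le\lambda|\xi-x|+(1-\lambda)|\xi'-x|.$$

The right-hand side is at most $h$ if $x$ lies between $\xi$ and $\xi'$. Otherwise it equals $|y-x|\le h$. Induction on time finishes the proof. ∎

### A.4 Proof of Lemma 8

Put $w_t:=x_t-z_t$ and let $s_t\in\{\pm1\}$ be its sign. The hypothesis gives $|r_t|\le2\kappa$. Since $w_t=f_t(x_{t-1})-f_t(z_{t-1})+r_t$, we have

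$$|w_t|\le|w_{t-1}|+s_tr_t.\tag{7}$$

Suppose that $t_1$ is the first time with $|w_{t_1}|>16\kappa$. Let $t_0-1$ be the last earlier time with $|w_{t_0-1}|\le10\kappa$. Then $|w_{t_0}|\le12\kappa$.

For $t_0<t\le t_1$, the point $x_{t-1}$ is within $6\kappa$ of $z_{t-1}+10\kappa s_{t-1}$. Hence $f_t(z_{t-1}+10\kappa s_{t-1})-f_t(z_{t-1})$ is within $8\kappa$ of $w_t$. Because $|w_t|>10\kappa$, it follows that $s_t=\pi_t(s_{t-1})$.

Thus $s_t$ and $\sigma_t$ obey the same recursion on $(t_0,t_1]$, and once they agree they continue to agree. So $s_t=-\sigma_t$ on an initial part of this interval and $s_t=\sigma_t$ on the rest. Each part contributes at most $2\kappa$ to $\sum s_tr_t$. By (7), $|w_{t_1}|\le12\kappa+4\kappa$, a contradiction. ∎

### A.5 Proof of Lemma 9

Let $\mathcal K(\theta)$ be the probability density on the circle proportional to $(\sin(n\theta/2)/\sin(\theta/2))^{2k}$. It is an even trigonometric polynomial of degree at most $kn$. Let $\Theta_j$ be the set of $\theta\in[-\pi,\pi]$ for which $n\cos\theta$ rounds to $j$, and put

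$$q_{n,j}(\cos\vartheta):=\int_{\Theta_j}\mathcal K(\theta-\vartheta)\,d\theta.$$

Since $\Theta_j=-\Theta_j$, the integral is even in $\vartheta$. It is therefore a polynomial in $\cos\vartheta$ of degree at most $kn$. These polynomials are nonnegative on $[-1,1]$ and sum to $1$.

The ratio of sines is at least $2n/\pi$ for $|\theta|\le\pi/n$, and its modulus is at most $\pi/|\theta|$ for $|\theta|\le\pi$. So the mass of $\mathcal K$ on $|\theta|>10/n$ is at most $(10/\pi)(\pi^2/20)^{2k}\le4^{1-k}$. The cosine is $1$-Lipschitz, and rounding adds at most $1/(2n)$. ∎

### A.6 Proof of Theorem 3

By (5), it suffices to prove $\ln N^*\le Cm\Lambda^6$ for $m:=m_*$.

*Covering.* Put $\kappa:=\varepsilon/100$ and $J:=\lceil S/\kappa\rceil$. Apply Lemma 6 with $R=R(m)$ and with the grid of Lemma 7 as $\mathcal X$. Here $\nu\le\min\{2R+1,4J\}$. By (1), $\ln|\bar{\mathcal G}|\le Cm\Lambda$, and the radius is at most $\eta/2$, where

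$$\eta:=C\sqrt\Lambda\,\varepsilon m/\tau\ge\varepsilon/\tau.$$

If $\eta>\kappa$, then $\tau\le Cm\sqrt\Lambda$ and (5) suffices. So assume $\eta\le\kappa$.

Let $f$ be the interpolant of $g$. Let $\bar f$ be the interpolant of its center $\bar g$, with values rounded toward zero to multiples of $\eta/2$. Extend both to $x\in\mathbb R$ by their values at $\pm S$. Then $f$ is $1$-Lipschitz in $x$, $|f-\bar f|\le\eta$, and $\bar f$ takes at most $e^{C\Lambda}$ values.

*A random trajectory.* Fix $\ell\le H$ and $\mathbf v\in\mathcal U^\ell$. Put $\kappa':=\kappa/\log_2(2H)$, and choose $k\le C\Lambda$ with $16SH4^{-k}\le\kappa$.

A *block* is a set $B=\{j2^i+1,\dots,(j+1)2^i\}\subset\{1,\dots,\ell\}$. Call it *long* if $|B|\eta>\kappa'$, and in that case put $n_B:=\lceil11|B|\eta/\kappa'\rceil$. There are at most $2H$ blocks. The binary expansion of $t$ partitions $\{1,\dots,t\}$ into at most $\log_2(2H)$ blocks.

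Start from $z_0=0$, $\sigma_0=1$ and $\hat Y_0=0$. At time $t$, do the following.

1. Let $\sigma_t$ be the sign of $\bar f(z_{t-1}+10\kappa\sigma_{t-1},v_t)-\bar f(z_{t-1},v_t)$, with sign $+1$ at zero.
2. For each block $B$ that ends at $t$, put $Y_B:=\sum_{i\in B}\sigma_i\,(f-\bar f)(z_{i-1},v_i)$. If $B$ is long, draw $j_B$ with probability $q_{n_B,j_B}(Y_B/(|B|\eta))$ and put $\hat Y_B:=|B|\eta\,j_B/n_B$. Otherwise put $\hat Y_B:=0$.
3. Let $\hat Y_t$ be the sum of $\hat Y_B$ over the partition of $\{1,\dots,t\}$, and put $z_t:=\bar f(z_{t-1},v_t)+\sigma_t(\hat Y_t-\hat Y_{t-1})$.

The output is the point of $[-S,S]$ nearest to $z_\ell$.

*Error.* By Lemma 9, with probability at least $1-8H4^{-k}$ every block satisfies $|\hat Y_B-Y_B|\le\kappa'$. On this event, the residuals $r_t=f(z_{t-1},v_t)-z_t$ satisfy

$$\Big|\sum_{i\le t}\sigma_ir_i\Big|=\Big|\sum_{i\le t}\sigma_i(f-\bar f)(z_{i-1},v_i)-\hat Y_t\Big|\le\kappa.$$

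The sign rule of step 1 is admissible in Lemma 8 because $|f-\bar f|\le\kappa$. Lemmas 7 and 8 give $|z_\ell-X_g(\mathbf v)|\le17\kappa$. The complementary event contributes at most $\kappa$ to the expected error. So the expected output is within $18\kappa<\varepsilon/4$ of $X_g(\mathbf v)$.

*Expansion into automata.* Fix $\bar g$, $\ell$ and all the outcomes $(j_B)$. Steps 1 and 3 then define an automaton $\mathsf A$ with states $(z_t,\sigma_t)$ and width at most $e^{C\Lambda}$. It does not otherwise depend on $g$. The expected output is the sum in (4) with

$$\Pi_{g,\mathsf A}=\prod_{B\text{ long}}q_{n_B,j_B}\Big(\frac{Y_B}{|B|\eta}\Big),$$

and with $\Pi_{g,\mathsf A}=0$ for the automata of the other centers.

Each $Y_B/(|B|\eta)$ is a linear form in the probes of $\mathsf A$ with coefficients in $[-1,1]$. Blocks of equal length are disjoint, so the degree of $\Pi_{g,\mathsf A}$ is at most

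$$Q:=1+k\sum_{B\text{ long}}n_B\le1+\frac{12kH\eta\log_2^2(2H)}{\kappa}\le Cm\Lambda^5.$$

A polynomial of degree at most $n\ge1$ that is bounded by $1$ on $[-1,1]$ has weight at most $9^n$. Indeed, its Chebyshev coefficients are at most $2$ in modulus, and the $i$th Chebyshev polynomial has weight at most $3^i$. Hence $\Pi_{g,\mathsf A}$ has weight at most $e^{CQ\Lambda}$.

The number of automata is at most $|\bar{\mathcal G}|H3^Q$. Lemma 5 now applies with $K=Cm\Lambda^6$. ∎

### A.7 Proof of Theorem 4

Put $m:=(\tau/\varepsilon)^{d/(d+1)}$. Apply Lemma 6 with $R=m^{1/d}$ and $\mathcal X=\bar{\mathcal B}_S$, so that $\ln|\bar{\mathcal G}|\le Cm\Lambda$.

Round the values of $g$ and of its center $\bar g$ to a lattice of mesh $c\varepsilon/H$, with error at most $\delta':=\varepsilon/(16H)$. Call the results $f$ and $\bar f$. They take at most $e^{C\Lambda}$ values, and

$$\|f-\bar f\|_p\le\eta:=C\sqrt{\Lambda m}\,\varepsilon/\tau,\qquad\eta\ge\varepsilon/H.$$

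Put $\theta:=256pH\eta^2/\varepsilon^2$. Then $H\theta\le Cm\Lambda^3$. If $\theta>1$, (5) suffices, so assume $\theta\le1$.

Let $B\subset\{1,\dots,\ell\}$ contain each time independently with probability $\theta$. Starting from $z_0=0$, put

$$z_t:=\bar f(z_{t-1},v_t)+\theta^{-1}1_{t\in B}\,y_t,\qquad y_t:=(f-\bar f)(z_{t-1},v_t).\tag{8}$$

Since $\eta/\theta\le\varepsilon/256$ and $P<S$, these states stay in $\bar{\mathcal B}_S$. This remains true for arbitrary vectors $y_t$ of norm at most $\eta$.

Given the past, $z_t$ has mean $f(z_{t-1},v_t)$ and mean squared deviation at most $\eta^2/\theta$. For $2\le p<\infty$, the function $V=\|\cdot\|_p^2$ satisfies

$$V(x+y)\le V(x)+\nabla V(x)^\top y+(p-1)V(y)$$

(see Dümbgen et al., 2010). Let $x_t$ be the target trajectory and $e_t:=(\mathbb E\|z_t-x_t\|_p^2)^{1/2}$. Then $e_t^2\le(e_{t-1}+\delta')^2+p\eta^2/\theta$. By induction,

$$e_t\le t\delta'+\sqrt{pt\eta^2/\theta}\le\varepsilon/8.$$

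Put $Q:=\lceil2H\theta+\ln(8S/\varepsilon)\rceil\le Cm\Lambda^3$. Since $\mathbb Ee^{|B|}\le e^{2H\theta}$, the event $|B|>Q$ has probability at most $\varepsilon/(8S)$. Hence $\mathbb E[1_{|B|\le Q}\,z_\ell]$ is within $\varepsilon/4$ of $X_g(\mathbf v)$.

Fix $\bar g$, $\ell$, a set $B$ with $|B|\le Q$, and lattice vectors $(y_t)_{t\in B}$ of norm at most $\eta$. The first equation of (8) defines an automaton $\mathsf A$ of width at most $e^{C\Lambda}$ with output $z_\ell$. The last expectation is the sum in (4) with

$$\Pi_{g,\mathsf A}=\theta^{|B|}(1-\theta)^{\ell-|B|}\prod_{t\in B}1_{(f-\bar f)(z_{t-1},v_t)=y_t}$$

for the automata of the center of $g$, and with $\Pi_{g,\mathsf A}=0$ for the others. Each indicator is a sum of probes. There are at most $|\bar{\mathcal G}|e^{CQ\Lambda}$ automata, so Lemma 5 applies with $K=Cm\Lambda^4$. ∎

## Appendix B. Proofs of the lemmas for the lower bound

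### B.1 Proof of Lemma 11

Let $\chi$ be the piecewise linear function on $[-\pi,\pi]$ that equals $1$ for $|\theta|\le\theta_0$ and $0$ for $|\theta|\ge2\theta_0$. Define $w$ and $w_0$ on $\mathbb Z$ by

$$w(s):=\frac1{2\pi}\int_{-\pi}^\pi(e^{-i\theta}-1)(1-\chi(\theta))e^{is\theta}\,d\theta=1_{s=1}-1_{s=0}-w_0(s).$$

The function $(e^{-i\theta}-1)\chi(\theta)$ is bounded by $2\theta_0$, is $3$-Lipschitz, and has support of length $4\theta_0$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_s|w_0(s)|=O(\sqrt{\theta_0})$. Fix $\theta_0$ so that this sum is at most $0.01$.

The variable $a^\top b$ is binomial with parameters $(m,1/4)$. So the most likely value of $s$ is $0$, with probability $p_0\ge c/\sqrt m$, and $\Pr(s=1)=p_0m/(m+4)$. For large $m$,

$$|\mathbb E[w(s)Y(a,b)]|\ge p_0\Big(\frac14-\frac4{m+4}-0.01-\frac{2.01}{40}\Big)-\frac7m\ge\frac{p_0}{10}.\tag{9}$$

Regard matrices as integral operators for the uniform probability measure on $\{0,1\}^m$. The kernel $e^{i\theta a^\top b}$ gives the $m$th tensor power of

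$$\frac12\begin{pmatrix}1&1\\1&e^{i\theta}\end{pmatrix},$$

whose norm is $\cos(\theta/4)$ for $|\theta|\le\pi$. Hence the kernel $w(s)$ has operator norm at most $2\cos^m(\theta_0/4)$.

The kernel $Y$ has Hilbert–Schmidt norm at most $2$, so its trace norm is at most $2\sqrt{\operatorname{rank}Y}$. The left-hand side of (9) is thus at most $4\cos^m(\theta_0/4)\sqrt{\operatorname{rank}Y}$, and the claim follows. ∎

### B.2 Proof of Lemma 12

*Parameters.* Put $\mu:=c_0\Phi/\Lambda$, where $c_0\le1/6$ is chosen below, and put $c_1:=\min\{1,P/3200\}$. Define

$$R:=4\lfloor R(\mu)/4\rfloor,\qquad J:=\lfloor\min\{R,c_1/\varepsilon\}\rfloor,\qquad m:=JR^E.$$

By (1), $c\mu\le m\le\mu$ when $\mu$ is large. Next, put

$$r:=20\varepsilon,\qquad n:=\lfloor\tau/(6m)\rfloor\ge1,\qquad\eta:=r/n\le240\,\varepsilon m/\tau,\qquad h:=P/(40J).$$

Again by (1), $Rm^{3/2}\le(c_0/\Lambda)^{3/2}\tau/\varepsilon$. Since $\ln m\le\Lambda$, a small $c_0$ ensures

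$$\eta R\sqrt{m\ln m}\le P/160,\qquad\text{and hence}\qquad2r+2\eta\sqrt{m\ln m}\le h.\tag{10}$$

Also $L\ge1/2$, by (2).

*The targets.* Fix the following smooth compactly supported functions, independently of $L$, $T$ and $\varepsilon$.

- The function $\psi:\mathbb R\to[-2,2]$ is $1$-Lipschitz, is supported in $[-4,4]$, and satisfies $\psi(x)=x$ on $[-1,1]$. We write $\psi_r(x):=r\psi(x/r)$.
- The function $\beta:\mathbb R\to[0,1]$ equals $1$ on $[-4,4]$ and is supported in $(-5,5)$.
- The functions $\chi_1,\chi_2,\chi_3:\mathbb R^E\to[0,1]$ have disjoint supports in the interior of $\bar{\mathcal B}_I$, and $\chi_i=1$ on a cube $U_i$.
- The function $\zeta$ is supported in $U_1$ and has range $[-P/2,P/2]$.

Divide $U_3$ into $R^E$ equal cubes. Let $\varphi_i$ be a rescaled copy, supported inside the $i$th cube, of a fixed smooth bump with range $[0,1]$. Put $\gamma_j:=\min\{1,\max\{0,2-|j|/J\}\}$. Index the entries of $a$ by the pairs $(j,i)$ with $1\le j\le J$, and define

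$$\begin{aligned}g_a(x,u):={}&\chi_1(u)L\psi_{P/4}(x)+\zeta(u)+\chi_2(u)L\psi_r(x)\\&+\chi_3(u)L\sum_{j\in\mathbb Z}\gamma_j\psi_h(x-10hj)+\eta\sum_{j,i}a_{j,i}\,\beta(x/h-10j)\,\varphi_i(u).\end{aligned}\tag{11}$$

If $D>1$, take $g_a(x_1,u)$ as the first component and set the others to zero. Multiplying by a fixed cutoff in $(x_2,\dots,x_D)$ gives a compactly supported extension without changing the values on the domain.

*Membership in $\mathcal G_L$.* The supports of the $\chi_i$ are disjoint, so $|g_a|\le P$. The two sums in (11) never have nonzero $x$-derivatives at the same point. By (10), the derivative of the last term is at most $C\eta/h\le1/2\le L$ for large $m$. Hence $g_a$ is $L$-Lipschitz in $x$.

For the Barron condition, put $\|f\|_*:=\int(1+|\omega|)|\hat f(\omega)|\,d\omega$. This norm is translation invariant and submultiplicative under tensor products. Scaling gives $\|\psi_r\|_*\le C$, so the first line of (11) has bounded norm.

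Now let $\varphi$ be a fixed smooth compactly supported function, and let $\mathsf D$ be a positive diagonal matrix with entries at most $R'$. Substituting $\omega=\mathsf D\theta$ and summing over period cells gives

$$\Big\|\sum_kc_k\varphi(\mathsf Dz-k)\Big\|_*\le C(1+R')\int_{\text{one period}}\Big|\sum_kc_ke^{ik^\top\theta}\Big|\,d\theta.\tag{12}$$

For the coefficients $\gamma_j$, the integral is bounded, because the sum is twice one Fejér kernel minus another. So the first sum in (11) has norm at most $Ch(1+1/h)\le C$. For the coefficients $a_{j,i}$, the integral is at most $C\sqrt m$ by Parseval's identity. Since $1/h\le CR$, the last term has norm at most $C\eta R\sqrt m\le C$.

None of these constants depends on $M$. Therefore $g_a\in\mathcal G_L$ whenever $M\ge M_0$, for a suitable $M_0$.

*The inputs.* Enumerate the pairs $(j,i)$ as $k=1,\dots,m$. A *round* uses the following two inputs for each $k$ in turn.

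1. An input in $U_1$ with $\zeta(u)=10hj-\eta L^{2k-1}/4$.
2. An input in the $i$th cube of $U_3$ with $\varphi_i(u)=b_kL^{2k}$.

The round ends with one input in $U_2$. The sequence $\mathbf u_b$ ends with $n$ rounds, of total length $n(2m+1)\le\tau/2\le T$. All earlier inputs lie outside the supports of the $\chi_i$, so the rounds start from the state $0$. The sequence does not depend on $a$.

*The trajectory.* Every round ends in $[-2r,2r]=[-40\varepsilon,40\varepsilon]$, because its last input lies in $U_2$.

Put $s_k:=\sum_{l\le k}(a_lb_l-1/4)$. By Hoeffding's inequality, $\max_k|s_k|\le\sqrt{m\ln m}$ with probability at least $1-2/m$. Assume this event, and let a round start from $y\in[-2r,2r]$. We claim that the state after the $k$th pair of inputs is

$$y_k=L^{2k}(y+\eta s_k).$$

Suppose this holds for $k-1$. By (10), $|y_{k-1}|\le h\le P/4$. The first input therefore leads to $10hj+y'$, where $y'=Ly_{k-1}-\eta L^{2k-1}/4$. Also $|y'|\le h$, by (10). The second input then leads to $Ly'+\eta a_kb_kL^{2k}=y_k$, as claimed.

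A round thus acts by $y\mapsto L\psi_r(L^{2m}(y+\eta s))$. For $s\in\mathbb Z$, define $2r\phi(s)$ as the $n$th iterate of this map at $0$. Then $|\phi|\le1$ and $\phi(0)=0$. For $s=1$, the arguments of $\psi_r$ stay in $[0,n\eta]=[0,r]$, so (2) gives

$$2r\phi(1)=\eta\sum_{l=1}^nL^{l(2m+1)}\ge r/2.$$

Hence $\phi(1)-\phi(0)\ge1/4$. ∎

## Appendix C. Proofs of the propositions in the Discussion

We keep the functions of Appendix B.2, and take $M_0$ large enough for the two families below as well.

### C.1 Proof of Proposition 14

Put $k:=\lfloor\tau/2\rfloor$, $\eta:=6\varepsilon/k$ and $R:=\lfloor\eta^{-2/(E+2)}\rfloor$. For $a\in\{0,1\}^{R^E}$, define

$$g_a(x,u):=\chi_3(u)L\psi_{P/4}(x)+\eta\,\beta(4x/P)\sum_ia_i\varphi_i(u).$$

By (12), the last term has norm at most $C\eta R^{1+E/2}\le C$. The range and Lipschitz conditions hold for small $\varepsilon_0$, as in Appendix B.2. So $g_a\in\mathcal G_L$.

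Starting from $0$, apply $k$ times an input with $\varphi_i(u)=1$. The state stays in $[0,6\varepsilon]$ and ends at $a_i\eta\sum_{l<k}L^l$. This value is $0$ if $a_i=0$, and it is at least $3\varepsilon$ if $a_i=1$, by (2). No readout can therefore serve two of these $2^{R^E}$ targets. Finally, $R^E\ge c(\tau/\varepsilon)^{2E/(E+2)}$. ∎

### C.2 Proof of Proposition 15

Put $\lambda:=\min\{L,2\}$, $k:=\lfloor T/2\rfloor$, $r:=20\varepsilon$ and $\eta:=r\lambda^{-k}$. Let $J:=1$ and $h:=P/40$. Let $R$ be the largest multiple of $4$ with $m:=R^E\le T/4$.

In (11), replace $L$ by $\lambda$ in the $\chi_2$ term and by $1$ elsewhere. For large $T$, condition (10) holds and $m\ge cT$. As in Appendix B.2, these maps belong to $\mathcal G_L$.

Use the first $2m$ inputs of one round, with $L$ replaced by $1$, followed by $k$ inputs in $U_2$. With probability at least $1-2/m$, the first part leads to the state $\eta s$. The second part applies $\lambda\psi_r$ a total of $k$ times. It sends $0$ to $0$, sends $\eta$ to $r$, and always ends in $[-4r,4r]$. Lemma 11 applies to the final outputs divided by $4r$, and gives $N_{\rm res}\ge e^{cT}$. ∎
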